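# A Smoothed Polynomial Method for Local Optima of Structured Linear Stackelberg Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a randomized method that finds an exact local optimum of a linear Stackelberg problem by solving linear programs while part of the data follows a random walk ending at its true value. For randomly perturbed data we bound the number of linear programs in three classes: zero-sum problems in which the leader's polytope or the follower's dual polyhedron has well-spaced vertices, under a genericity condition; nondegenerate general problems with well-spaced vertices and a known feasible vertex; and problems whose follower splits into single-resource divisions. With probability 1 − ε, the bound is polynomial in the dimensions, the magnitude of the data, the spacing parameters, the inverse noise level, and 1/ε. The same argument finds a locally maximum cut of any graph in smoothed polynomial time, for independent unimodal weight distributions.**

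## I. Introduction

A leader commits to $x\in R^N_+$ and a follower replies with $y\in R^M_+$. With linear payoffs, and ties resolved in the leader's favor, the problem is the following. Transposes are omitted throughout.

**P1:**

$$\max_{x,y}\ F(x,y)=ax+by\quad\text{subject to}\quad Ax+By\le p,\ \ x\ge0, \tag{1}$$

where $y$ solves

$$\max_y\ dy\quad\text{subject to}\quad Cx+Dy\le q,\ \ y\ge0, \tag{2}$$

and $q\in R^m$. A feasible $(x,y)$ is a *local optimum* if no feasible $(x',y')$ with $x'$ near $x$ has a larger value of $F$.

Anandalingam and White [1] sought an efficient way to reach a local optimum by a series of linear programs. They penalized the follower's duality gap and alternated between two linear programs, as in Konno's mountain climbing [2], while raising the penalty in small steps. A related scheme is a successful heuristic today [3], and the relation of its stopping points to local optima is studied in [4]. No polynomial bound on the work was given, and the worst case rules one out unless P = NP: local optima are NP-hard to recognize [5] and to find [6]. A polynomial algorithm is known for a single leader variable [7].

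We ask whether the aim of [1] can be met, in any dimension, when the data are slightly random. This is smoothed analysis [8]. As in [9], *smoothed polynomial* means that, with probability $1-\varepsilon$, the work is polynomial in the size, the inverse noise level, and $1/\varepsilon$.

The question contains a well-known one. Finding a locally maximum cut is complete for the local search class PLS [10], and it is a special case of P1. The flip heuristic has smoothed polynomial complexity on complete graphs [11]. On arbitrary graphs, the best bounds we know are superpolynomial [12], [13], and triple flips can take superpolynomial time even after perturbation [14]. The framework of [15] gives polynomial bounds under restrictions on the neighborhood, and [16] gives approximate local optima.

These smoothed results analyze local search on fixed data. We move the data instead. A state that is not locally optimal gains a definite expected amount from the next random step, while the total gain is bounded. So the state is an exact local optimum at almost all times. Noise in the input lets us arrange for the true data to occur at a typical time. Theorems 1–3 make this precise, and Theorems 4–6 apply it to P1.

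The count of gains is related to the count of leader changes under random-walk perturbation in online learning [17]. Random continuation has been used for polynomial systems [18], and a varying external field is a heuristic for spin glasses [19]. We know of no earlier use of these ideas to bound the cost of an exact local optimum.

We do not prove a bound for P1 without structural assumptions, nor a bound on the expected running time.

## II. A Random Continuation Approach

Let

$$X=\{x\ge0: Ax\le p\},\qquad W=\{w\ge0: wD\ge d\},$$

$$Z=\{(x,y)\ge0: Ax+By\le p,\ Cx+Dy\le q\}.$$

A subscript $v$ denotes the set of vertices. The duality gap is $\pi(x,y,w)=w(q-Cx)-dy$, and the penalty problem of [1] is the following.

**P2:**

$$\max\ F(x,y)-K\pi(x,y,w)\quad\text{subject to}\quad (x,y)\in Z,\ w\in W. \tag{3}$$

At any fixed point, this objective is affine in $a$, $b$, and $q$. We isolate that property.

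**P3:**

$$\max\ f_c(s)=g(s)+c\,\psi(s)\quad\text{subject to}\quad s\in S. \tag{4}$$

Here $S$ is a finite set of *states*, $g$ is arbitrary, and $c,\psi(s)\in R^n$. A starting state $s_0$ is given. All norms are Euclidean unless marked.

*A1:* There is a deterministic measurable *rule* which, given $s$ and any $c$, either halts or returns a state $s'$ with

$$f_c(s')\ge f_c(s),\qquad \|\psi(s')-\psi(s)\|\ge\ell>0. \tag{5}$$

In the applications, halting on the true data will produce a local optimum. The objects $S$, $g$, $\psi$, $s_0$, and the rule may depend on other random data $\theta$. Apart from the input to the rule, they do not depend on $c$.

*A2:* The vector $c$ is *σ-diffuse given* $\theta$. That is, for every vector $e$ and measurable set $E$,

$$\big|\Pr[(c+e,\theta)\in E]-\Pr[(c,\theta)\in E]\big|\le\|e\|/\sigma. \tag{6}$$

A Gaussian vector with any mean and covariance $\sigma^2I$, independent of $\theta$, satisfies (6). A unimodal density bounded by $\Lambda$ has variation at most $2\Lambda$. For independent coordinates with such densities, the left side of (6) is therefore at most $\Lambda\|e\|_1$, and we can take $\sigma=1/(\Lambda\sqrt n)$.

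A diffuse vector lies in any fixed hyperplane with probability zero. Otherwise, infinitely many disjoint nearby translates would each have at least half that probability.

Let the constant $\Delta\ge\ell$ bound the diameter of $\psi(S)$, and put

$$\rho(c)=\max_s f_c(s)-f_c(s_0),\qquad R\ge E\rho(c),\qquad \Gamma=\frac{4(R+\Delta\sqrt n)}{\ell}+\frac{\sqrt n}{\sigma}. \tag{7}$$

*Definition (walk):* Fix $h>0$ and $c_0$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}^n$, and put $c_{t+1}=c_t+h\xi_{t+1}$. At time $t=0,1,\dots$, apply the rule to $(s_t,c_t)$. If it returns $s'$ and $f_{c_{t+1}}(s')>f_{c_{t+1}}(s_t)$, set $s_{t+1}=s'$. In every other case set $s_{t+1}=s_t$. Time $t$ is *bad* if the rule does not halt.

*Definition (trial):* Given $c$, $h$, and $T$, draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and draw $\xi_1,\dots,\xi_\tau$. Run the walk from

$$c_0=c-h(\xi_1+\dots+\xi_\tau), \tag{8}$$

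so that $c_\tau=c$. The trial *succeeds* if the rule halts at time $\tau$.

*Definition (spacing):* A finite set is *$(\ell,\nu)$-spread* if each of its points has at most $\nu$ points of the set, itself included, at distance less than $\ell$.

Sets of integer points are $(1,1)$-spread. Suppose that $\psi$ is one-to-one and $\psi(S)$ is $(\ell,\nu)$-spread. Suppose also that we have a *step* which either halts or moves to a strictly better state. Starting from $s$, repeat the step until it halts or reaches distance at least $\ell$ from $s$. The states visited are distinct, so at most $\nu$ steps are made. This gives a rule satisfying A1.

## III. Theoretical Results

We first show that bad times are rare, wherever the walk starts.

*Theorem 1:* Under A1, for fixed $c_0$ and $\theta$, the expected number of bad times in $\{0,\dots,T-1\}$ is at most

$$\frac{4}{h\ell}\left[\rho(c_0)+h\Delta\sqrt{nT}\right]. \tag{9}$$

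*Proof:* Put $\Phi_t=f_{c_t}(s_t)-f_{c_t}(s_0)$. Then $\Phi_0=0$ and

$$\Phi_{t+1}-\Phi_t=h\,\xi_{t+1}[\psi(s_t)-\psi(s_0)]+G_t, \tag{10}$$

where $G_t=f_{c_{t+1}}(s_{t+1})-f_{c_{t+1}}(s_t)\ge0$. The state $s_t$ and the answer of the rule at time $t$ are determined by $\xi_1,\dots,\xi_t$. So the first term on the right of (10) has mean zero.

Condition on $\xi_1,\dots,\xi_t$, and suppose that time $t$ is bad. Let $s'$ be the returned state, $u=\psi(s')-\psi(s_t)$, and $Y=\xi_{t+1}u$. By (5),

$$G_t=\max\{0,\ f_{c_t}(s')-f_{c_t}(s_t)+hY\}\ge h\max\{0,Y\}.$$

The variable $Y$ is symmetric, with $EY^2=\|u\|^2$ and $EY^4\le3\|u\|^4$. Hölder's inequality gives $EY^2\le(E|Y|)^{2/3}(EY^4)^{1/3}$, so $E|Y|\ge\|u\|/\sqrt3$. Hence the conditional mean of $G_t$ is at least $h\ell/(2\sqrt3)\ge h\ell/4$.

Summing (10) shows that $E\Phi_T$ is at least $h\ell/4$ times the expected number of bad times. On the other hand,

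$$\Phi_T\le\rho(c_0)+\Delta\|c_T-c_0\|,\qquad E\|c_T-c_0\|\le h\sqrt{nT}.$$

These bounds give (9). ⊗

Theorem 1 concerns a walk that starts at given data. A trial ends at given data, and its signs are correlated with its starting point. Assumption A2 limits the effect of this difference.

*Theorem 2:* Under A1 and A2, a trial fails with probability at most

$$\frac{4R}{h\ell T}+\frac{4\Delta\sqrt n}{\ell\sqrt T}+\frac{h\sqrt{nT}}{\sigma}. \tag{12}$$

The probability is over the data and the draws of the trial.

*Proof:* Draw all of $\xi=(\xi_1,\dots,\xi_T)$. Let $E_{t,\xi}$ be the set of pairs $(c_0,\theta)$ for which the walk from $c_0$ with signs $\xi$ has a bad time at $t$. Put $e=h(\xi_1+\dots+\xi_\tau)$. The trial fails exactly when $(c-e,\theta)\in E_{\tau,\xi}$.

The draws $(\tau,\xi)$ are independent of $(c,\theta)$. For each fixed value of the draws, (6) gives

$$\Pr[(c-e,\theta)\in E_{\tau,\xi}]\le\Pr[(c,\theta)\in E_{\tau,\xi}]+\|e\|/\sigma.$$

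Now average over $\tau$ and $\xi$. The first term on the right becomes the expected fraction of bad times for a walk that *starts* at $c$ with independent signs. By Theorem 1, this is at most the first two terms of (12). Finally, $E\|e\|\le h\sqrt{nT}$. ⊗

*Theorem 3:* Assume A1 and A2. For $k=1,2,\dots$, run a trial with $T=16^k$ and $h=8^{-k}$, and stop at the first success. The procedure stops almost surely. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ it applies the rule at most

$$18(\Gamma/\varepsilon)^4 \tag{13}$$

times.

*Proof:* We have $hT=2^k$, $\sqrt T=4^k$, and $h\sqrt T=2^{-k}$. By (12), trial $k$ fails with probability at most $\Gamma2^{-k}$, which tends to zero. Take $k=\lceil\log_2(\Gamma/\varepsilon)\rceil$. Trials $1,\dots,k$ apply the rule at most $(16/15)16^k\le(16/15)(2\Gamma/\varepsilon)^4$ times. ⊗

We call the procedure of Theorem 3 *the method*, and now apply it to P1. Data not described as random are fixed and arbitrary.

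Consider first the zero-sum case, $B=0$ and $b=-d$. At $K=1$, the variable $y$ drops out of the objective (3), leaving

$$H(x,w)=ax-w(q-Cx). \tag{14}$$

By duality, the leader's payoff is the convex function $\varphi(x)=\max_{w\in W_v}H(x,w)$.

*Theorem 4:* Let $B=0$ and $b=-d$. Let $X$ be a nonempty polytope, and suppose that almost surely the follower has an optimal reply to every $x\in X$. Assume one of the following.

i) $X_v$ is $(\ell,\nu)$-spread and $a$ is σ-diffuse given $q$. Also, either $q$ has a density or every vertex of $X$ is nondegenerate. Put $n=N$ and $R=E[\max_X\varphi-\min_X\varphi]$, and let $\Delta\ge\ell$ bound the diameter of $X$.

ii) $W_v$ is $(\ell,\nu)$-spread and $q$ is σ-diffuse. Put $n=m$, let $\Delta\ge\ell$ bound the diameter of $W_v$, and put $R=\Delta\,E\max_{x\in X}\|q-Cx\|$.

Then the method almost surely returns a local optimum of P1. With probability at least $1-\varepsilon$, it solves $O(\nu N(\Gamma/\varepsilon)^4)$ linear programs.

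*Proof:* Call a pair of vertices $(x,w)$ *stable* if $x$ maximizes $H(\cdot,w)$ on $X$ and $w$ maximizes $H(x,\cdot)$ on $W$.

Suppose that $q$ has a density or is diffuse. Almost surely, $q$ avoids the finitely many hyperplanes

$$(w-w')(q-Cx)=0,\qquad x\in X_v,\quad w\ne w'\in W_v.$$

In a stable pair, $w$ is then the only maximizing vertex at $x$, and so also at all nearby $x'\in X$. For such $x'$,

$$\varphi(x')=H(x',w)\le H(x,w)=\varphi(x). \tag{15}$$

Thus a stable pair gives a local optimum.

In case i), take $S=X_v$, $\psi(x)=x$, $c=a$, $\theta=q$, and $f_c=\varphi$. If $q$ has a density, a step from $x$ finds a vertex $w$ maximizing $H(x,\cdot)$ and then a vertex $x'$ maximizing $H(\cdot,w)$. If $H(x',w)>H(x,w)$, then $\varphi(x')>\varphi(x)$ and the step moves to $x'$. Otherwise it halts with the stable pair $(x,w)$.

If instead $X$ is nondegenerate, a step evaluates $\varphi$ at the $N$ neighbors of $x$ and moves to a better one if there is one. The convex hull of $x$ and its neighbors contains a neighborhood of $x$ in $X$. So when the step halts, convexity shows that $x$ is locally optimal.

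In case ii), take $S=W_v$, $\psi(w)=-w$, $c=q$, and

$$f_c(w)=\max_{x\in X}(a+wC)x-wq.$$

This is the function $\Theta(w,1)$ of [1]. A step from $w$ finds a vertex $x$ maximizing $H(\cdot,w)$ and then a vertex $w'$ maximizing $H(x,\cdot)$. If $H(x,w')>H(x,w)$, then $f_c(w')>f_c(w)$ and the step moves to $w'$. Otherwise it halts with a stable pair.

The second linear program may be unbounded for the modified data of the walk, and the step then also halts. This almost surely does not happen for the true data. Finally,

$$f_c(w)-f_c(s_0)\le\max_{x\in X}\,(s_0-w)(q-Cx),$$

which justifies the value of $R$.

In both cases, take for $s_0$ any vertex chosen without reference to $c$. The spacing assumption gives A1 with at most $\nu$ steps per application, and Theorem 3 applies. ⊗

The next theorem allows a general leader's objective and coupling constraints.

*Theorem 5:* Let $Z$ be a polytope and let $W$ be nonempty. Suppose that the vertices of $Z$ that are feasible for P1 are nondegenerate and $(\ell,\nu)$-spread, and that one of them is given independently of $(a,b)$. Let $(a,b)$ be σ-diffuse. Put $n=N+M$, let $\Delta\ge\ell$ bound the diameter of $Z$, and put $R=\Delta\,E\|(a,b)\|$.

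Then the method almost surely returns a local optimum of P1. With probability at least $1-\varepsilon$, it solves $O(\nu n(\Gamma/\varepsilon)^4)$ linear programs.

*Proof:* The function $\gamma(z)=\min_{w\in W}\pi(z,w)$ is concave and nonnegative on $Z$. Its zeros are the feasible points of P1. If it vanishes at a relative interior point of a face, it vanishes on that face. We thus recover the familiar fact that the feasible set is a union of faces of $Z$.

Let $S$ be the set of feasible vertices, with $\psi(z)=z$, $c=(a,b)$, and $g=0$. A step from $z$ examines its $n$ edges and tests each for feasibility by computing $\gamma$ at the midpoint. It moves to the other end of a feasible edge on which $F$ increases, and halts if there is none. Theorem 3 gives the bound.

Suppose that the step halts at $z=(x,y)$ on the true data. Almost surely, $F$ is not constant on any edge. So $z$ is the unique maximizer of $F$ on every feasible face containing it. The other faces are at positive distance from $z$. Hence $z$ is strictly better than all other feasible points in some neighborhood of $z$.

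If $z$ were not a local optimum, there would be better feasible points $(x_j,y_j)$ with $x_j\to x$. A subsequence converges to a feasible $z'=(x,y')$ with $z'\ne z$ and $F(z')\ge F(z)$. The feasible points with leader's decision $x$ form a convex set. So the segment from $z$ to $z'$ is feasible and has $F\ge F(z)$, a contradiction. ⊗

When $B=0$ and $Z$ is nonempty, a starting vertex is easy to find. Take any point of $Z$, solve the follower's dual at its $x$ to get $w$, and take a vertex of the face $\pi(\cdot,w)=0$.

Our last class needs no assumption on spacing or degeneracy. The follower consists of any number of divisions, and division $i$ solves

$$\max\sum_j d_{ij}y_{ij}\quad\text{subject to}\quad\sum_j y_{ij}\le r_i(x)=q_i-C_ix,\quad 0\le y_{ij}\le u_{ij}, \tag{16}$$

with $d_{i1}>d_{i2}>\dots>0$.

*Theorem 6:* Let the follower be given by (16), with $M$ variables in all. Let $B=0$, and let $X$ be any nonempty polytope on which all $r_i\ge0$. Suppose that the numbers $b_{ij}\in[-1,1]$ and $u_{ij}\in[0,1]$ are independent, with unimodal densities bounded by $\Lambda$.

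Then the method almost surely returns a local optimum of P1. With probability at least $1-\varepsilon$, it solves $O((\Lambda M^3/\varepsilon^2)^4)$ linear programs, whatever $a,A,p,C,q$ may be.

*Proof:* Put $U_{ij}=u_{i1}+\dots+u_{ij}$ and $\beta_{ij}=b_{ij}-b_{i,j+1}$, where $b_{i,j+1}=0$ after the last item. Each division fills its items in order, so $y_{i1}+\dots+y_{ij}=\min\{r_i,U_{ij}\}$. The leader's payoff is therefore

$$\varphi(x)=ax+\sum_{i,j}\beta_{ij}\min\{r_i(x),U_{ij}\}.$$

Condition on $b$. Let $J=\{(i,j):\beta_{ij}<0\}$ and $S=\prod_J\{0,|\beta_{ij}|\}$. Then $\varphi(x)=\max_{w\in S}\tilde H(x,w)$, where

$$\tilde H(x,w)=ax+\sum_{(i,j)\notin J}\beta_{ij}\min\{r_i,U_{ij}\}-\sum_{J}(|\beta_{ij}|-w_{ij})r_i-\sum_Jw_{ij}U_{ij}.$$

This function is concave and piecewise linear in $x$, so one linear program maximizes it over $X$. If $J$ is empty, that program solves P1.

Otherwise take $c=(U_{ij})_J$, $\theta=(U_{ij})_{(i,j)\notin J}$, $\psi(w)=-w$, and $f_c(w)=\max_X\tilde H(\cdot,w)$. The maximizer $x(w,\theta)$ can be chosen without reference to $c$. The rule returns a best $w'$ for $x(w,\theta)$ if it is strictly better than $w$, and halts otherwise.

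Given $\theta$, the vector $c$ has a density. So almost surely $U_{ij}\ne r_i(x(w,\theta))$ for all $w\in S$ and $(i,j)\in J$. At a halt, $w$ is then the unique maximizer, and the argument of (15) gives a local optimum.

It remains to bound $\Gamma$.

- Shifting $c$ by $e$ with $\theta$ fixed shifts $u$ by at most $2\|e\|_1$ in the 1-norm. So A2 holds with $\sigma=1/(2\Lambda\sqrt M)$.
- Take $s_0=(|\beta_{ij}|)_J$. Since $r_i\ge0$, we have $\rho(c)\le\sum_J|\beta_{ij}|U_{ij}\le2M^2$.
- We have $n\le M$ and can take $\Delta=2\sqrt M$.
- With probability at least $1-\varepsilon/2$ over $b$, every $|\beta_{ij}|$ is at least $\ell=\varepsilon/(4\Lambda M)$. The rule then satisfies (5).

On this last event, $\Gamma\le66\Lambda M^3/\varepsilon$, and we apply Theorem 3 with $\varepsilon/2$. The method stops almost surely because almost surely every $\beta_{ij}$ is nonzero. ⊗

## IV. The Algorithm

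*Step 0 (Initialization):* Choose $s_0$ and set $k=1$.

*Step 1 (Path):* Set $h=8^{-k}$. Draw $\tau$ uniformly from $\{0,\dots,16^k-1\}$, and draw the sign vectors $\xi_1,\dots,\xi_\tau$. Compute $c_0$ from (8). Set $s=s_0$ and $t=0$.

*Step 2 (Linear Programs):* Apply the rule to $s$ with data $c_t$.

*Step 3 (Optimality Test):*

i) If $t<\tau$, set $c_{t+1}=c_t+h\xi_{t+1}$. If the rule returned a state that is better than $s$ for $c_{t+1}$, replace $s$ by it. Increase $t$ and go to Step 2.

ii) If $t=\tau$ and the rule did not halt, increase $k$ and go to Step 1.

iii) If $t=\tau$ and the rule halted, stop and report the solution at which it halted.

The algorithm does not need $\sigma$, $\varepsilon$, or the unperturbed data. Its final test uses the true data, so the answer is exact for the instance supplied. As usual in smoothed analysis, the input is real. We count linear programs, and the walk changes the data only by multiples of $8^{-k}$.

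In Theorem 4 ii), Step 2 consists of the two linear programs of [1]. The new element is the motion of the data between rounds.

## V. Illustrative Examples

*Example E1 (Arbitrary Follower):* Consider a zero-sum problem with $X=\{x\in[0,1]^N:Ax\le p\}$, where $A$ has $\kappa$ rows.

A vertex is determined by $j\le\kappa$ tight rows, $j$ free coordinates, and the bounds taken by the other coordinates. For vertices at distance less than $1/2$ from a given point, those bounds are determined. So $X_v$ is $(1/2,\nu)$-spread with

$$\nu=\sum_j\binom{\kappa}{j}\binom Nj=\binom{N+\kappa}{\kappa}.$$

Let $d\in[-1,1]^M$, and let the follower's replies lie in $[0,1]^M$. Let $a$ be Gaussian, independent of $q$, with mean in $[-1,1]^N$ and covariance $\sigma^2I$, where $\sigma\le1$. Then $R\le2N+M$ and $\Gamma=O(M+N/\sigma)$.

Theorem 4 i) is therefore polynomial for each fixed $\kappa$, provided that $X$ is nondegenerate or $q$ has a density. For the cube itself, it gives $O(N(M+N/\sigma)^4/\varepsilon^4)$ linear programs, with no conditioning assumption on $C$ or $D$.

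Without noise, the cube case is PLS-hard. Given a graph with positive integer weights $\omega_{ij}$, let the follower minimize $\sum\omega_{ij}y_{ij}$ subject to $y_{ij}\ge\pm(x_i-x_j)$. Take

$$\varphi(x)=\tfrac12\sum_ix_i+\sum\omega_{ij}|x_i-x_j|, \tag{17}$$

rescaled if desired. Every one-sided partial derivative of (17) is nonzero. By convexity, a local optimum has no fractional coordinate. Since $\varphi$ is linear on the edges of the cube, a local optimum is a cut that no single flip improves. Finding such a cut is PLS-complete [10].

*Example E2 (Network Follower):* Consider a zero-sum problem with $D$ totally unimodular and $d$ integral, as in a transportation problem with integer profits. The vertices of $W$ are integral, with entries in $[0,\|d\|_1]$. So Theorem 4 ii) applies, for diffuse $q$ that keeps the follower solvable, with $\ell=\nu=1$ and $\Delta=\max\{1,\sqrt m\,\|d\|_1\}$. The leader's polytope is arbitrary, and only $q$ is perturbed.

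*Example E3 (Degeneracy):* The last condition in Theorem 4 i) cannot simply be deleted. We use a homogenization, in the spirit of [6], [20]. For a graph and an integer $L$, let the leader maximize

$$\sum|x_i-x_j|-(L-\tfrac12)t\quad\text{subject to}\quad0\le x_i\le t\le1.$$

This polytope is integral, but its apex is degenerate. If some cut has at least $L$ edges, the origin is not locally optimal. Otherwise the payoff is at most $-t/2$, and scaling shows that the origin is the only local optimum. Both conclusions survive any change in $a$ of 1-norm less than $1/2$. Finding a local optimum thus remains NP-hard when only $a$ is perturbed.

*Example E4 (Combinatorial Local Search):* Suppose that each solution $s$ has an incidence vector $\psi(s)\in\{0,1\}^n$ and value $c\,\psi(s)$, and that its neighbors can be listed in polynomial time. Let the entries of $c$ be independent, with unimodal densities on $[-1,1]$ bounded by $\Lambda$.

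A strictly better neighbor has a different incidence vector, so A1 holds with $\ell=1$. Also $\Delta=\sqrt n$, we can take $R=n$, and $\Gamma\le(8+\Lambda)n$. By Theorem 3, with probability at least $1-\varepsilon$ an exact local optimum is found within

$$18\,[(8+\Lambda)n/\varepsilon]^4$$

neighborhood searches. This covers maximum cut on arbitrary graphs with any fixed number of simultaneous flips, and $k$-opt for the traveling salesman problem with fixed $k$.

The bounds in [11]–[13] concern the flip heuristic itself and allow arbitrary bounded densities. Ours concerns a different algorithm and requires A2. In return, it is polynomial on every graph.
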